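# Budgeted regret for multi-task decisions under severe uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budgeted decision rule answers a decision problem under a credal set with a list of at most $k$ acts. We ask how its regret depends on $k$ when the decision consists of $n$ separate tasks, as in multi-label prediction. For the maximin criterion there are two phases, separated by the regret $\rho$ of the best randomised act. With at most $m$ acts per task, one explicit ranking has regret at most $\rho/(1-(1-1/m)^k)$ for every $k$, and the base $1-1/m$ is optimal. For $n$ labels, $\log_2 n+O(1)$ predictions always suffice to reach $\rho$, and this many can be necessary. From about twice that budget on, we determine the further gain up to constant factors, for probability intervals of arbitrary widths that are not too lopsided. This rests on an extension of Spencer's discrepancy theorem that is tight for every profile of column magnitudes.

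## 1. Introduction

Suppose that a classifier must predict $n$ binary labels but knows only an interval for the probability of each. All $2^n$ label vectors may then be maximal, while the user can inspect only a few. Nakharutai, Destercke and Troffaes [1] proposed two criteria, minimax and maximin, for choosing a list of at most $k$ acts with small regret. Their algorithms compare all pairs of acts, and their multi-label example has three labels. In that example the minimax rule returns two complementary vectors and the maximin rule returns two neighbouring ones.

With many labels, any realistic list holds a vanishing fraction of the acts. What does one more place on the list then buy? We study this question for decisions made of $n$ tasks with additive utility. The right benchmark turns out to be the regret $\rho$ of a single act drawn at random in the best way.

The closest earlier results come from two areas. In min-max-min robust optimisation, Buchheim and Kurtz [2] use Carathéodory's theorem to match the best mixture of binary vectors with $n+1$ solutions. For shorter lists, Kurtz [3] bounds the gap by a problem-dependent multiple of $(n-k)/(k+1)$. In coding theory, the case of identical intervals centred at $1/2$ is the covering radius problem, whose behaviour for small codes follows from Spencer's theorem together with Hadamard and random codes [4, 5].

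For product problems we replace Carathéodory's linear budget by a logarithmic one, and we extend the covering estimates to unequal and asymmetric weights.

- With at most $m$ acts per task, the worst relative excess of the maximin regret over $\rho$ has order $(1-1/m)^k$ for each fixed $m$ (Corollary 1).
- For $n$ labels, the smallest budget that always reaches $\rho$ is $\log_2 n+O(1)$ (Corollary 3).
- For larger budgets and balanced intervals, one formula in the interval widths gives the gain over $\rho$ up to constant factors (Corollary 2).

Section 2 sets up multi-task problems, and Section 3 solves the minimax criterion for labels. Section 4 treats the maximin criterion. Section 5 follows one problem through all budgets, and Section 6 discusses what remains open.

## 2. Preliminaries and definitions

Logarithms are to base 2. The letter $C$ denotes a positive absolute constant that may change between occurrences, and $\asymp$ means equality up to such constants.

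Let $A$ be a finite set of acts on a finite state space, and let $\mathcal P$ be a credal set with upper expectation $\overline{\mathbb E}$. The regret of $a$ against $b$ is $e(a,b):=\overline{\mathbb E}(b-a)$. It satisfies the triangle inequality. The act $a$ dominates $b$ if $e(a,b)<0$, and undominated acts are called maximal. The criteria of [1] are
$$mML(S,A):=\min_{a\in S}\max_{b\in A\setminus S}e(a,b),\qquad MmL(S,A):=\max_{b\in A\setminus S}\min_{a\in S}e(a,b).$$
Their minima over non-empty $S\subseteq A$ with $|S|\le k$ are $mML^*_k(A)$ and $MmL^+_k(A)$. For a non-negative measure $\mu$ on $A$, write $e(\mu,b):=\sum_a\mu(a)e(a,b)$.

**Definition 1.** Put
$$R(S):=\max_{b\in A}\min_{a\in S}e(a,b),\qquad R_k:=\min_{1\le|S|\le k}R(S),\qquad \rho:=\min_q\max_{b\in A}e(q,b),$$
where $q$ ranges over the probability distributions on $A$. We call $\rho$ the *randomised regret*.

**Lemma 1.** *We have $R_k=\max\{MmL^+_k(A),0\}$. Neither $R_k$ nor $\rho$ changes when the non-maximal acts are deleted.*

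*Proof.* A maximal $b$ has $e(a,b)\ge0$ for all $a$, so $R(S)\ge0$. Each $b\in S$ contributes at most $e(b,b)=0$. Hence $R(S)=\max\{MmL(S,A),0\}$.

Every non-maximal act is dominated by a maximal one. By the triangle inequality, replacing $a$ by a dominating act decreases $e(a,b)$, and replacing $b$ by a dominating act increases it. So both sides may restrict themselves to maximal acts. ∎

**Definition 2.** A *multi-task problem* is built from $n$ problems $(\Omega_i,\mathcal P_i,A_i)$, called tasks. Its states and acts are tuples, with utility $a(\omega)=\sum_i a_i(\omega_i)$. Its credal set contains all products of members of the $\mathcal P_i$, and has $i$-th marginal $\mathcal P_i$.

This allows both the strong product and arbitrary dependence. A product of maximisers attains the upper expectation of a sum, so
$$e(a,b)=\sum_i e_i(a_i,b_i).$$
Consequently $\rho=\sum_i\rho_i$, where $\rho_i$ is the randomised regret of task $i$. We write $q_i$ for a distribution attaining $\rho_i$.

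A tuple is maximal exactly when all its components are. By Lemma 1 we assume from now on that all acts are maximal, so that $e_i\ge0$. The lists we construct therefore contain only maximal acts, which is strong consistency in the sense of [1].

In the *multi-label problem*, $A_i=\Omega_i=\{0,1\}$, the utility is minus the Hamming loss, and label $i$ equals 1 with a probability in $[\underline p_i,\overline p_i]$. Then
$$u_i:=e_i(0,1)=2\overline p_i-1,\qquad v_i:=e_i(1,0)=1-2\underline p_i.$$
A label with $u_i\le0$ or $v_i\le0$ can be fixed without regret, so we assume $u_i,v_i>0$. Define
$$c_i:=u_i+v_i,\qquad\theta_i:=u_i/c_i,\qquad\beta_i:=1-\theta_i.$$
Thus $c_i$ is twice the width of the interval, and $\theta_i$ is the fraction of it lying above $1/2$. Expanding $e_i(a_i,b_i)=u_i(1-a_i)b_i+v_ia_i(1-b_i)$ gives
$$e(a,b)=\rho-\sum_i c_i(a_i-\theta_i)(b_i-\beta_i),\qquad \rho=\sum_i c_i\theta_i\beta_i. \tag{1}$$
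The constant is indeed $\rho$, because either side can cancel the sum by randomising. In particular $q_i(1)=\theta_i$. Here the worst probability depends only on $b$, so $\rho$ is the usual randomised minimax regret [6].

**Example 1.** The intervals in [1] are $[0.4,0.8]$, $[0.2,0.6]$ and $[0.1,0.7]$. They give $u=(0.6,0.2,0.4)$, $v=(0.2,0.6,0.8)$, $\theta=(3/4,1/4,1/3)$ and $\rho=17/30$.

## 3. Minimax criterion

For labels, the minimax criterion has a closed form. Let $w_i:=\min\{u_i,v_i\}$ and $W:=\sum_iw_i$. Let $s_1\le\dots\le s_{2^n}$ be the subset sums of the $w_i$. Define $a^*_i=1$ if $v_i\le u_i$, and $a^*_i=0$ otherwise.

**Theorem 1.** *For $k<2^n$ we have $mML^*_k(A)=W-s_k$. This is attained by $a^*$ together with the $k-1$ acts against which $a^*$ has the largest regret.*

*Proof.* Once $a\in S$ is fixed, the other places are best spent on the acts $b$ with the largest $e(a,b)$, as in [1, Algorithm 1]. The resulting value is the $k$-th largest $e(a,b)$. Now $e(a,b)\ge\sum_{i:a_i\ne b_i}w_i$, with equality for $a=a^*$, and the $k$-th largest subset sum is $W-s_k$. ∎

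For $k\ge2$ this list contains the complement of $a^*$. That explains the pair $\{100,011\}$, with value $0.8-0.2=0.6$, found in [1]. Also, $s_k$ is at most the sum of the $\lceil\log k\rceil$ smallest $w_i$, so the minimax criterion makes little use of its budget.

## 4. Maximin criterion

### 4.1. Approaching the randomised regret

Suppose that $|A_i|\le m$ for all $i$, where $m\ge2$, and put $\gamma:=1-1/m$. The best act in a list is at least as good as any weighted average over the list. We therefore look for a few weights that imitate all the $q_i$ at once. Such geometric splitting is familiar from couplings [7] and from generating partitions of integers [8].

> **Algorithm 1.** The input is a non-negative measure $\mu_i$ on each $A_i$, all with the same total mass $\nu$. For $j=1,2,\dots$:
> 1. In each task $i$, let $a^j_i$ be an act of largest remaining mass.
> 2. Remove mass $\nu\gamma^{j-1}/m$ from each $a^j_i$.
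> 3. Output $a^j=(a^j_1,\dots,a^j_n)$.

**Lemma 2.** *For all $\ell$ and all $b\in A$,*
$$\sum_{j=1}^{\ell}\frac{\nu\gamma^{j-1}}{m}\,e(a^j,b)\le\sum_ie_i(\mu_i,b_i).$$
*The weights on the left add up to $\nu(1-\gamma^\ell)$.*

*Proof.* Before step $j$, each task has mass $\nu\gamma^{j-1}$ left on at most $m$ acts, so no mass becomes negative. The measure removed from task $i$ is therefore at most $\mu_i$. Since $e_i\ge0$, the inequality follows by summing over the tasks. ∎

**Theorem 2.** *Run Algorithm 1 with $\mu_i=q_i$. Then, for every $k$,*
$$R_k\le R(\{a^1,\dots,a^k\})\le\frac{\rho}{1-\gamma^k}.$$

*Proof.* By Lemma 2, $(1-\gamma^k)\min_{j\le k}e(a^j,b)\le\rho$ for every $b$. ∎

These lists are nested. Once the task regrets $e_i$ are known, computing them takes one small linear program per task and $O(nmk)$ further operations.

**Example 2.** In Example 1 the first output is $100$. If ties are broken by keeping the previous value, the second is $101$. This is the optimal maximin pair found in [1].

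A few more acts remove the remaining excess entirely.

**Theorem 3.** *If $\gamma^\ell\le1/(mn)$, then $R_{\ell+m-1}\le\rho$.*

*Proof.* Number the tasks so that $\rho_1\ge\rho/n$. For $i\ge2$, choose $f_i$ with $q_i(f_i)\ge1/m$, and put $\mu_i=q_i-\delta_{f_i}/m$, where $\delta$ denotes a point mass. Put $\mu_1=\gamma q_1$. All these measures have mass $\gamma$. Let $S$ consist of the first $\ell-1$ outputs of Algorithm 1 and the acts $(x,f_2,\dots,f_n)$ with $x\in A_1$.

Against $b$, give weight $1/m$ to $(b_1,f_2,\dots,f_n)$, and give the outputs their weights from Lemma 2. The total weight is $1-\gamma^\ell$. The weighted regret is at most
$$\gamma e_1(q_1,b_1)+\sum_{i\ge2}e_i(q_i,b_i)\le\rho-\frac{\rho_1}{m}\le(1-\gamma^\ell)\rho.\qquad∎$$

### 4.2. Optimality of the rate

A fixed set of $k$ weights can be distributed over $m$ acts in $m^k$ ways. Since the simplex has dimension $m-1$, counting leaves room for an error of order $m^{-k/(m-1)}$. For $m\ge3$ this is exponentially smaller than $\gamma^k$. The next theorem rules out any such improvement, even when the weights are adapted to the problem.

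**Theorem 4.** *For all $m\ge2$ and $k,n\ge1$, there is a problem with $n$ tasks of $m$ acts each such that $\rho=n$ and*
$$R_k\ge n+\frac{n\gamma^k}{54m^4}-2k-2.$$

*Proof.* For $s\in(0,1)$, let $q=(1-s,\frac{s}{m-1},\dots,\frac{s}{m-1})$. The task with parameter $s$ has states and acts $1,\dots,m$, and the vacuous credal set. Act $b$ pays $g_b:=1/(1-q_b)$ in state $b$ and nothing otherwise. Then $e(a,b)=g_b$ for $a\ne b$. For any distribution $r$ on the acts,
$$\max_be(r,b)=\max_b\frac{1-r_b}{1-q_b}\ge1+\max_b(q_b-r_b)\ge1. \tag{2}$$
Equality holds at $r=q$, so the task has randomised regret 1.

For $j=1,\dots,k$, let $\pi_j=\gamma^{(k-j)/3}/Z$, where $Z$ makes these numbers sum to 1. Then $Z\le(1-\gamma^{1/3})^{-1}\le3m$. Group $j$ consists of $n_j=\lfloor\pi_jn\rfloor$ tasks, with parameters $t\gamma^j/n_j$ for $t=1,\dots,n_j$. Any remaining tasks have parameter $1/2$.

Fix acts $a^1,\dots,a^k$, allowing repetitions. We first show that every probability vector $\lambda$ satisfies
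$$\max_b\sum_j\lambda_je(a^j,b)\ge V:=n+\frac{n\gamma^k}{54m^4}-2. \tag{3}$$
Order the acts so that $\lambda_1\ge\dots\ge\lambda_k$. Put $\Lambda_j=\sum_{t>j}\lambda_t$ and $H_j=\Lambda_j\gamma^{-j}$. Since $H_0=1$ and $H_k=0$, there is a largest $j$ with $H_{j-1}-H_j\ge\pi_j$. For this $j$ we have $H_j\le\sum_{t>j}\pi_t\le1-\pi_j$. With $\Delta=\pi_j\gamma^j$, these two inequalities become
$$(m-1)\lambda_j\ge\Lambda_j+m\Delta,\qquad J:=[\Lambda_j,\Lambda_j+\Delta]\subseteq[0,\gamma^j].$$

Take a task with $s\in J$, and let $r$ be the distribution that $\lambda$ induces on its acts.

- If $a^1,\dots,a^j$ all choose act 1 in this task, then $r_2+\dots+r_m\le\Lambda_j$. So some $b$ has $q_b-r_b\ge(s-\Lambda_j)/(m-1)$.
- Otherwise some $b'\ge2$ has $r_{b'}-q_{b'}\ge\lambda_j-s/(m-1)\ge\Delta$. So another act $b$ has $q_b-r_b\ge\Delta/(m-1)\ge(s-\Lambda_j)/(m-1)$.

By (2), this task contributes at least $1+(s-\Lambda_j)/(m-1)$ to the left side of (3), and every task contributes at least 1. Sum $s-\Lambda_j$ over the parameters of group $j$ that lie in $J$. Comparing this sum with the integral over $J$ loses at most one term, so it is at least
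$$\frac{n_j}{\gamma^j}\cdot\frac{\Delta^2}{2}-\Delta\ \ge\ \frac{n\pi_j^3\gamma^j}{2}-2\ \ge\ \frac{n\gamma^k}{54m^3}-2.$$
This proves (3).

We finish with a standard Shapley–Folkman argument. By (3) and the minimax theorem, there are distributions $y_i$ on the $A_i$ with
$$\sum_i\sum_{x\in A_i}y_i(x)\,e_i(a^j_i,x)\ge V\qquad(j=1,\dots,k).$$
A vertex of the polytope of such $y$ has at most $n+k$ non-zero entries. So at most $k$ of its $y_i$ are not point masses.

Let $b_i$ have the largest payoff $g$ in the support of $y_i$, and replace $y_i$ by $b_i$. If $a^j_i\ne b_i$, the regret of $a^j$ does not decrease. If $a^j_i=b_i$, it decreases by at most the second largest payoff. That payoff is at most 2, since at most one entry of $q$ exceeds $1/2$. Hence $e(a^j,b)\ge V-2k$ for every $j$. ∎

Let $K(n,m)$ be the least $k$ such that $R_k\le\rho$ in every problem with $n$ tasks of at most $m$ acts.

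**Corollary 1.** *Over all multi-task problems with at most $m$ acts per task and $\rho>0$,*
$$\frac{\gamma^k}{54m^4}\le\sup\Big(\frac{R_k}{\rho}-1\Big)\le\frac{\gamma^k}{1-\gamma^k}.$$
*Moreover, for fixed $m$,*
$$\frac{\log n-\log\log n}{\log(1/\gamma)}-O(1)\le K(n,m)\le\frac{\log n}{\log(1/\gamma)}+O(1).$$

*Proof.* The upper bounds are Theorems 2 and 3. For the first lower bound, let $n\to\infty$ in Theorem 4. For the second, apply Theorem 4 with $k=K(n,m)$, which gives $n\gamma^k\le54m^4(2k+2)=O(\log n)$. ∎

### 4.3. Limits on the gain over randomisation

We now return to the multi-label problem. By (1), the adversary could force regret $\rho$ if it were allowed to choose the fractional vector $\beta$. Any gain over $\rho$ comes from having to round $\beta$.

We use the partial colouring lemma of Lovett and Meka [9, Theorem 4] in the following form, obtained by rescaling and letting their tolerance tend to zero. Let $z_1,\dots,z_k\in\mathbb R^N$ and $x\in[0,1]^N$, and let $t_j\ge0$ satisfy $\sum_j\exp(-t_j^2/16)\le N/16$. Then some $x'\in[0,1]^N$ has at least $N/2$ coordinates in $\{0,1\}$ and satisfies $|\langle x'-x,z_j\rangle|\le t_j\|z_j\|_2$ for all $j$.

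The following variant of Spencer's theorem [4] is a routine consequence.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $|z_{ij}|\le\alpha$ for $i\le N$ and $j\le k$, and $x\in[0,1]^N$, then some $b\in\{0,1\}^N$ satisfies*
$$\Big|\sum_i(b_i-x_i)z_{ij}\Big|\le C_0\,\alpha\,\big(j\min\{j,N\}\big)^{1/4}\qquad(j=1,\dots,k).$$

*Proof.* When $N'$ coordinates are fractional, apply the partial colouring lemma to them. Take $t_j=0$ for $j\le N'/32$, and $t_j=16(j/N')^{1/4}$ otherwise. This is allowed because
$$\frac{N'}{32}+\int_0^\infty\exp\big(-16\sqrt{t/N'}\big)\,dt=\frac{N'}{32}+\frac{N'}{128}\le\frac{N'}{16}.$$
The $j$-th sum changes by at most $16\alpha(jN')^{1/4}$, and not at all if $N'\ge32j$. Each round at least halves $N'$, so the total change is bounded by a geometric series. ∎

Lemma 3 sees only the largest entry. To handle unequal widths, let $c_1\ge c_2\ge\dots\ge0$, padded with zeros. For $k\ge2$ and $L:=\lceil\log k\rceil$, define
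$$\Phi_k(c):=\sum_{i\le L}c_i+\max_{L\le h\le k}\Big(\log\frac{2k}{h}\sum_{L<i\le h}c_i^2\Big)^{1/2}.$$
For a sequence of $N$ ones, this has the classical order
$$\Phi_k\asymp\min\Big\{N,\sqrt{h\log(2k/h)}\Big\},\qquad h=\min\{N,k\}. \tag{4}$$
Rounding each scale of widths separately would add up the errors of all scales. The point of the next theorem is that the maximum over $h$ suffices.

**Theorem 5.** *If $|z_{ij}|\le c_i$ for $i\le n$ and $j\le k$, and $\beta\in[0,1]^n$, then some $b\in\{0,1\}^n$ satisfies*
$$\Big|\sum_i(b_i-\beta_i)z_{ij}\Big|\le C\,\Phi_k(c)\qquad(j=1,\dots,k).$$
*Consequently $R_k\ge\rho-C\Phi_k(c)$ in every multi-label problem.*

*Proof.* The consequence follows from (1) with $z_{ij}=c_i(a^j_i-\theta_i)$. For the main claim we use an exponential potential, in the spirit of [10], with one parameter for each scale.

Write $\Phi=\Phi_k(c)$, which we may assume is positive. Let $N_r=2^rL$ for $r=0,\dots,r^*$, where $r^*$ is the last index with $N_r\le k$. Adding zero columns if needed, put
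$$B_r=\{N_r+1,\dots,2N_r\},\qquad\alpha_r=c_{N_r},\qquad t_r=\log(2k/N_r)\in[1,2L].$$
The entries in block $B_r$ are bounded by $\alpha_r\le c_L\le\Phi/L$. Since $c$ is non-increasing,
$$\sum_{s\le r}N_s\alpha_s^2\le Lc_L^2+2\sum_{L<i\le N_r}c_i^2\le\frac{4\Phi^2}{t_r}. \tag{5}$$
Let $\eta_r=t_r/(16\Phi)$, and define
$$X_j(x)=\sum_i(x_i-\beta_i)z_{ij},\qquad Q(x)=\sum_r\alpha_r^2\sum_{i\in B_r}(x_i-\beta_i)^2,$$
$$\Psi(x)=\sum_r2^{-t_r}\sum_{j=1}^k\ \sum_{\eta=\pm\eta_r}\exp\big(\eta X_j(x)-4\eta^2Q(x)\big).$$

Start at $x=\beta$, where $\Psi=\sum_rN_r\le2k$. For $r=0,\dots,r^*$ in turn, replace the coordinates in $B_r$ by values in $[0,1]$ that minimise $\Psi$ subject to $|X_j|\le81\Phi$ for all $j$. The current point is always feasible, so $\Psi\le2k$ throughout. Just after step $r$, let $F_r$ be the set of $j$ with $|X_j|=81\Phi$, and let $U_r$ be the set of fractional coordinates in $B_r$.

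*Few constraints are tight.* The later blocks have not yet moved, so $4\eta_r^2Q\le t_r/16$ by (5). Each $j\in F_r$ therefore contributes at least $2^{-t_r}\exp(5t_r)\ge2^{4t_r}$ to $\Psi$. Hence
$$|F_r|\le2k\,(N_r/2k)^4.$$

*Few coordinates are fractional.* Blocks with $\alpha_r=0$ can be rounded at no cost, so let $\alpha_r>0$. Suppose that $|U_r|>2|F_r|$. The directions supported on $U_r$ that preserve $X_j$ for all $j\in F_r$ form a space $D$ with $\dim D>|U_r|/2$. All small moves in $D$ are feasible. By minimality, the Laplacian of $\Psi$ along $D$ is non-negative.

Each term of $\Psi$ is a positive multiple of $\exp(g)$, where $g=\eta X_j-4\eta^2Q$ and $|\eta|\alpha_r\le1/8$. For $i\in U_r$,
$$|\partial_ig|\le|\eta|\alpha_r+8\eta^2\alpha_r^2\le2|\eta|\alpha_r.$$
The Laplacian of $\exp(g)$ along $D$ is therefore at most
$$\exp(g)\,\big(4\eta^2\alpha_r^2|U_r|-8\eta^2\alpha_r^2\dim D\big)<0.$$
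This contradiction shows that $|U_r|\le2|F_r|\le k(N_r/k)^4$.

*Rounding the rest.* After the last step, $|X_j|\le81\Phi$ for all $j$. By Lemma 3 and (5), the set $U_r$ can be rounded with error at most
$$C_0\alpha_r(k|U_r|)^{1/4}\le2C_0\Phi\sqrt{N_r/k}.$$
These errors sum to at most $7C_0\Phi$. By Lemma 3 again, the coordinates beyond $2N_{r^*}$ can be rounded with error at most $C_0\alpha_{r^*}\sqrt k\le3C_0\Phi$, because $k<2N_{r^*}$. Rounding the first $L$ coordinates arbitrarily costs at most $\Phi$. ∎

### 4.4. Attaining the gain

**Definition 3.** For $0<\sigma\le1/2$, label $i$ is *$\sigma$-balanced* if $\sigma\le\theta_i\le1-\sigma$.

We combine random signs on the widest balanced labels with Algorithm 1. Splitting a random sum into groups, as we do below, is an idea of Montgomery-Smith [11].

**Theorem 6.** *Let $I$ be a non-empty set of $\sigma$-balanced labels, and let $d_1\ge d_2\ge\cdots$ be their values $c_i$, padded with zeros. If $k\ge64$ and $2^\ell\ge8\rho/(\sigma^2d_1)$, then*
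$$R_{\lfloor k/2\rfloor+\ell}\le\rho-\sigma^2\Phi_k(d)/C.$$

*Proof.* Call a pair of positive integers $(h,T)$ admissible if $h16^T\le k/2$. Split $\{1,\dots,h\}$ into its residue classes $I_1,\dots,I_T$ modulo $T$, and put
$$\Gamma(h,T)=\sum_{g=1}^T\Big(\sum_{i\in I_g}d_i^2\Big)^{1/2}.$$
Let $\Gamma$ be the maximum over admissible pairs, so that $\Gamma\ge\Gamma(1,1)=d_1$.

*Comparing $\Gamma$ with $\Phi_k(d)$.* Monotonicity gives $T\sum_{i\in I_g}d_i^2\ge\sum_{T\le i\le h}d_i^2$ for each $g$. So every admissible pair satisfies
$$\Gamma\ge\sum_{i\le\min\{h,T\}}d_i,\qquad\Gamma^2\ge T\sum_{T\le i\le h}d_i^2.$$
The pair $h=T=\lfloor\frac15\log(k/2)\rfloor$ is admissible and has $T\ge L/14$. Hence $\sum_{i\le L}d_i\le14\Gamma$.

Given $L\le h_0\le k$, take $h=\lceil h_0/64\rceil\le k/32$ and $T=\lfloor\frac14\log(k/2h)\rfloor$. This pair is admissible, $T\le L$, and $\log(2k/h_0)\le10T$. Grouping the indices in runs of 64 gives
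$$\log\frac{2k}{h_0}\sum_{L<i\le h_0}d_i^2\le640\,T\Big(Td_L^2+\sum_{T\le i\le h}d_i^2\Big)\le640\,(14^2+1)\,\Gamma^2.$$
Thus $\Phi_k(d)\le C\Gamma$.

*Choosing signs.* Fix an admissible pair attaining $\Gamma$. We may assume $h\le|I|$. Renumber the labels so that $1,\dots,h$ are the widest ones in $I$, in order. For fixed $b$ and independent uniform signs $\varepsilon_i$, let
$$Y_g=\sum_{i\in I_g}\varepsilon_id_i(b_i-\beta_i).$$
This variable is symmetric and has $\mathbb EY_g^4\le3(\mathbb EY_g^2)^2$. By the Paley–Zygmund inequality, $Y_g\ge\frac12(\mathbb EY_g^2)^{1/2}$ with probability at least $3/32$. Since $|b_i-\beta_i|\ge\sigma$, the event
$$\sum_{i\le h}\varepsilon_id_i(b_i-\beta_i)\ge\sigma\Gamma/2 \tag{6}$$
has probability at least $16^{-T}$. Draw $h16^T$ sign vectors independently. The probability that they all fail (6) for some $b\in\{0,1\}^h$ is at most $2^h\exp(-h)<1$. So there is a set of at most $k/2$ sign vectors that contains a solution of (6) for every $b$.

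*Building the list.* For each of these $\varepsilon$, let $a^\varepsilon_i=(1+\varepsilon_i)/2$ for $i\le h$. For $i>h$, let $a^\varepsilon_i=f_i$, a most probable value under $q_i$. Put
$$\mu_i=q_i-\tfrac\sigma2(\delta_0+\delta_1)\quad(i\le h),\qquad\mu_i=q_i-\sigma\delta_{f_i}\quad(i>h).$$
These are non-negative measures of mass $1-\sigma$. Let $S$ consist of the $a^\varepsilon$ and the first $\ell$ outputs of Algorithm 1.

Against $b$, choose $\varepsilon$ satisfying (6). Give $a^\varepsilon$ weight $\sigma$, and give the outputs their weights from Lemma 2. The total weight is at least $1-2^{-\ell}$. The probability measure $\sigma\delta_{a^\varepsilon_i}+\mu_i$ has mean $\theta_i+\sigma\varepsilon_i/2$ for $i\le h$, and mean $\theta_i$ otherwise. Lemma 2, (1) and (6) now give
$$(1-2^{-\ell})R(S)\le\rho-\sigma^2\Gamma/4.$$
Since $2^{-\ell}\rho\le\sigma^2\Gamma/8$, it follows that $R(S)\le\rho-\sigma^2\Gamma/8$. ∎

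**Corollary 2.** *If all labels are $\sigma$-balanced and $k\ge\max\{64,\,2\log(4n/\sigma^2)\}$, then*
$$\sigma^2\Phi_k(c)/C\le\rho-R_k\le C\,\Phi_k(c).$$
*If all $\theta_i=1/2$, then $\rho-R_k\asymp\Phi_k(c)$ for every $k\ge64$.*

*Proof.* Apply Theorem 5, and Theorem 6 with $\ell=\lfloor k/2\rfloor$, using $\rho\le nc_1/4$. If all $\theta_i=1/2$, take $\sigma=1/2$. The measures $\mu_i$ in the last proof are then represented exactly by two acts of weight $1/4$, which can replace the $\ell$ outputs. ∎

When all $\theta_i=1/2$, the value $R_k$ is the least covering radius of a binary code with at most $k$ words in the Hamming metric with weights $c_i/2$. The second statement also shows that, for $k\geq 64$, the rounding bound of Theorem 5 is tight for every sequence $c$.

## 5. An illustrative use case

Consider $n$ labels whose intervals all have width $1/2$ and are evenly spread:
$$[\underline p_i,\overline p_i]=\Big[\frac{\theta_i}2,\frac{1+\theta_i}2\Big],\qquad\theta_i=\frac i{n+1}.$$
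Here $c_i=1$ and $\rho=n(n+2)/(6(n+1))$, which is about $n/6$. By Theorem 1, the minimax value is at least $n/4-\lceil\log k\rceil$. The maximin value falls much faster.

**Theorem 7.** *There is an absolute constant $C_1$ such that, for this problem and all large $n$,*
$$\begin{aligned}
R_k-\rho&\asymp n2^{-k}&&\text{if }1\le k\le\log n-C_1,\\
\rho-R_k&\asymp\sqrt{k-\log n}&&\text{if }\log n+C_1\le k\le n,\\
\rho-R_k&\asymp\sqrt{n\log(2k/n)}&&\text{if }n\le k\le2^n.
\end{aligned}$$

*Proof.* In the first range, the upper bound on $R_k$ is Theorem 2. In the other two, apply Theorem 6 to the $\frac14$-balanced labels, of which there are at least $n/3$. Take $\ell=\lceil\log n\rceil+5$, use $2(k-\ell)$ in place of $k$, and evaluate $\Phi$ by (4). In the third range, the lower bound on $R_k$ follows from Theorem 5 and (4).

The two remaining lower bounds need a rounding argument in which acts of small weight matter less. Fix $S=\{a^1,\dots,a^k\}$. For a probability vector $\lambda$, write $\lambda_{(1)}\ge\dots\ge\lambda_{(k)}$ for its sorted entries. We claim that
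$$R(S)\ge V:=\min_\lambda\Big\{\max_b\sum_j\lambda_je(a^j,b)-2C_0\sum_j\lambda_{(j)}\sqrt j\Big\}. \tag{7}$$

Extend $e(a,\cdot)$ to $[0,1]^n$ by (1). Let $\mathcal T$ be the convex hull of the permutations of $(\sqrt1,\dots,\sqrt k)$. The expression in braces is the maximum of $\sum_j\lambda_j\big(e(a^j,y)-2C_0\tau_j\big)$ over $y\in[0,1]^n$ and $\tau\in\mathcal T$. By the minimax theorem, some pair $(y,\tau)$ has $e(a^j,y)\ge V+2C_0\tau_j$ for all $j$. Renumber the acts so that $\tau$ is non-decreasing. Then
$$\tau_j\ge\frac1j\sum_{t\le j}\tau_t\ge\frac1j\sum_{t\le j}\sqrt t\ge\frac{\sqrt j}2.$$
Lemma 3 rounds $y$ while changing $e(a^j,y)$ by at most $C_0\sqrt j$. This proves (7).

Now fix $\lambda$, let $\Sigma$ be the set of its subset sums, and put
$$f(\theta)=\min\{\theta,1-\theta\}\operatorname{dist}(\theta,\Sigma).$$
This function is 1-Lipschitz on $[0,1]$ and vanishes at both ends. Each $\sum_j\lambda_ja^j_i$ belongs to $\Sigma$, so (1) gives
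$$\max_b\sum_j\lambda_je(a^j,b)-\rho\ \ge\ \sum_if(\theta_i)\ \ge\ n\int_0^1f-1.$$

Let $s=\lambda_{(j)}$. A subset sum below $s$ uses none of the $j$ largest weights, so there are at most $2^{k-j}$ such sums. At least half of the interval $[s/4,s/2]$ therefore lies at distance at least $s2^{j-k}/16$ from $\Sigma$. Hence $\int_0^1f\ge s^32^{j-k}/512$.

Put $M=\max_j2^{j/3}\lambda_{(j)}$. Since the weights sum to 1, we have $M\ge1/4$. Splitting the sum at $j=\lceil3\log(M+2)\rceil$ gives $\sum_j\lambda_{(j)}\sqrt j\le C\sqrt{\log(M+2)}$. With $x=n2^{-k}$, inequality (7) yields
$$R_k-\rho\ge\inf_{M\ge1/4}\Big\{\frac{xM^3}{512}-C\sqrt{\log(M+2)}\Big\}.$$

If $x\ge2^{C_1}$ and $C_1$ is large, the second term is at most half the first. Then $R_k-\rho\ge2^{-16}x$, as required in the first range.

If $x\le1/2$, substitute $M=x^{-1/3}M'$ and use $\log(M+2)\le\frac13\log(1/x)+\log(M'+2)$. The terms in $M'$ are bounded below by a constant. So $R_k-\rho\ge-C\sqrt{\log(1/x)}=-C\sqrt{k-\log n}$, as required in the second range. ∎

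**Corollary 3.** *We have $\log n-O(1)\le K(n,2)\le\lceil\log n\rceil+2$.*

*Proof.* Combine the first range of Theorem 7 with Theorem 3. ∎

## 6. Discussion and conclusion

For decisions made of many tasks, a short maximin list does the work of randomisation. With binary labels, seven predictions come within 1% of the randomised regret, whatever the number of labels. About $\log n$ predictions reach it. After that, progress is slow: in the use case of Section 5, a further reduction by a fixed percentage needs exponentially many predictions.

The guarantees of [2, 3] cover arbitrary feasible sets of binary vectors. Our faster rate depends on being able to combine the acts of different tasks freely. Their uncertainty sets are also convex, so no list can improve on the best mixture. In the maximin criterion of [1] the adversary must name a single act, and this is the source of the second phase.

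Three questions remain open. For $m\ge3$, our bounds on $K(n,m)$ agree in the leading term but differ by $O(\log\log n)$. For lopsided intervals, Theorem 5 still holds but need not be tight, since the gain can never exceed $\rho\le\sum_i\min\{u_i,v_i\}$. Finally, we have not tried to find the best constants in Corollaries 1 and 2.

## References

[1] N. Nakharutai, S. Destercke and M. C. M. Troffaes. Regret-based budgeted decision rules under severe uncertainty. *Information Sciences*, 2024.

[2] C. Buchheim and J. Kurtz. Min–max–min robust combinatorial optimization. *Mathematical Programming* 163, 2017.

[3] J. Kurtz. Approximation guarantees for min-max-min robust optimization and K-adaptability under objective uncertainty. arXiv:2106.03107.

[4] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society* 289, 1985.

[5] G. Cohen, I. Honkala, S. Litsyn and A. Lobstein. *Covering Codes*. North-Holland, 1997.

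[6] A. Mastin, P. Jaillet and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. *Proceedings of ISAAC*, 2015.

[7] C. T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. *IEEE Transactions on Information Theory* 67, 2021. arXiv:2006.07955.

[8] B. Jones and J. G. Carlsson. Minimum size generating partitions and their application to demand fulfillment optimization problems. Preprint, 2019.

[9] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44, 2015. Theorem numbering as in arXiv:1203.5747.

[10] A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *Proceedings of IPCO*, 2017.

[11] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society* 109, 1990.
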